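# Oscillation and Unbounded Bias in Total Variation Wavelet Inpainting When the Daubechies 7-9 Wavelet Is Treated as Orthogonal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye and Zhou proved that their approximated primal-dual hybrid gradient (PDHG) algorithm solves the total variation (TV) wavelet inpainting problem for biorthogonal wavelets. Their implementation uses a common shortcut: it replaces the adjoint of the synthesis transform by its inverse. We show that the convergence theorem cannot be extended to this substituted algorithm, in two senses.

First, for the Daubechies 7-9 wavelet there are a mask with two lost coefficients and an open set of data with the following property. For any constant step sizes, once the data are scaled by a large enough factor, the iterates started from the zero-filled image oscillate forever. The same happens for the 5/3 wavelet with at least two levels, and for wavelets arbitrarily close to an orthogonal one.

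Second, for the full-depth 7-9 transform and the noiseless model, we construct a mask and a single-edge $n\times n$ image with values 0 and 1. For any constant step sizes, the iterates from the zero-filled image either fail to converge or converge to an image whose root mean square error and TV approximation ratio are at least $n^c$. Here $c>0$ is a small absolute constant and $n$ is a large power of two.

**Key words.** total variation, wavelet inpainting, PDHG, biorthogonal wavelet, adjoint mismatch.

## 1 Introduction

### 1.1 Wavelet Inpainting with Biorthogonal Wavelets

Wavelet inpainting asks for an image $u\in\mathbb R^N$ when only some of its wavelet coefficients have been received. Let $A$ be the wavelet transform, $S$ the matrix selecting the received coefficients, and $f$ their values. Chan, Shen and Zhou [2] introduced a model for noisy data,
$$\min_u\ \alpha\,TV(u)+\tfrac12\|SAu-f\|^2,\tag{1}$$
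and a model for noiseless data,
$$\min_u\ TV(u)\quad\text{subject to}\quad SAu=f.\tag{2}$$

The two JPEG2000 wavelets, Daubechies 7-9 and 5/3, are not orthogonal [4, 12]. Thus the dual transform $B=A^{-T}$ differs from $A$. Ye and Zhou [13] handled this by running PDHG [1, 14] in the metric $A^TA$, and proved convergence to an exact solution. Their iteration applies both $B^T=A^{-1}$ and $B$. In Section 4.2 of [13] they report that their code applies $A$ in place of $B$, and the reconstructions they show are good.

Since the 7-9 wavelet is close to orthonormal [12], one may hope to extend their theorem to the algorithm they ran. A strong extension would give convergence, perhaps under smaller step sizes. A weak one would say that the limit, when it exists, is optimal up to a constant factor. We rule out both.

### 1.2 Related Work

The shortcut is not peculiar to [13]. Folberth and Becker [7] describe it as common practice and show how to compute the true adjoint. In their deblurring experiment with the 7-9 wavelet, the shortcut increases the error by about two percent.

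It is a case of adjoint mismatch. Dong et al. [5] studied the nonconvergence of linear iterations in which the product of the two unmatched operators has eigenvalues with negative real part. The closest theoretical work is by Lorenz and Schneppe [9]. They proved that mismatched PDHG converges when both functions in the saddle point problem are strongly convex and the mismatch is small. They also bounded the bias under strong convexity, and gave a divergent example in which the adjoint is replaced by a negative multiple of itself. Convergence results for other mismatched splitting methods, under monotonicity-type hypotheses, appear in [3, 10, 11].

These works do not decide the present question. The objective in (2) is not strongly convex. The mismatch is prescribed by the wavelet, so an adversary controls only the image and the mask. Moreover, the product of the unmatched operators, $AD^T\cdot DA^{-1}$ with $D$ the discrete gradient, has real nonnegative spectrum. We know of no earlier proof that the shortcut fails for a wavelet in practical use.

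In this paper we give two constructions. The first loses two neighbouring coefficients and drives them through a Hopf bifurcation. For any constant step sizes and sufficiently large scaling of the data, they oscillate with amplitude proportional to the data (Theorem 3.2 and Corollary 3.3). The second places a chain of nested 7-9 wavelets around one vertical edge. Each wavelet amplifies the error by a fixed factor, so every fixed point that is constant along columns is wrong by a power of the image size (Theorem 4.2). The methods we borrow are Poincaré's construction of a Lyapunov function at a weak focus [8] and the analysis of subdivision through difference schemes [6].

Section 2 states the algorithms. Section 3 proves nonconvergence, Section 4 proves the lower bound on the bias, and Section 5 concludes.

## 2 Algorithms

### 2.1 The Approximated PDHG Algorithm

Images are $n\times n$, where $n$ is a power of two and $N=n^2$. At a pixel $i=(x,y)$ put
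$$D_iu=\big(u(x+1,y)-u(x,y),\ u(x,y+1)-u(x,y)\big),$$
where a difference leaving the image is zero. Then $TV(u)=\sum_i\|D_iu\|$. The stencil of $i$ is $T_i=\{(x,y),(x+1,y),(x,y+1)\}$. Let $X=\{p:\|p_i\|\le1\text{ for all }i\}$, let $\Pi_X$ be the projection onto $X$, and write $\operatorname{sgn}w=w/\|w\|$.

The matrix $A$ is the usual separable periodized multilevel transform. Its rows are the analysis images $\tilde\psi_\nu$, and the columns of $A^{-1}$ are the synthesis images $\psi_\nu$. Our results do not depend on how the subbands are normalized.

With constant $\alpha,\tau,\sigma>0$ and $\theta\in\mathbb R$, the algorithm of [13] for (2) is
$$p^{k+1}=\Pi_X(p^k+\alpha\tau Du^k),\qquad \tilde p^{k+1}=p^{k+1}+\theta(p^{k+1}-p^k),\tag{3}$$
$$Au^{k+1}=(I+\sigma S^TS)^{-1}\big(Au^k-\alpha\sigma BD^T\tilde p^{k+1}+\sigma S^T(f+\lambda^k)\big),\tag{4}$$
$$\lambda^{k+1}=\lambda^k-(SAu^{k+1}-f).\tag{5}$$
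For (1), one keeps $\lambda^k=0$. By [13, Theorem 3.2], the scheme (3)–(5) converges to a solution of (2) from any start, provided that $\theta=1$ and $\alpha^2\tau\sigma\|D^TD\|<\lambda_{\min}(A^TA)$.

### 2.2 The Substituted Algorithm

The *substituted algorithm* is the same iteration with $B$ replaced by $A$ in (4). The *standard start* is the zero-filled image $u^0=A^{-1}S^Tf$, with $p^0=0$ and $\lambda^0=0$.

A lost coefficient $\nu$ now evolves by
$$(Au^{k+1})_\nu=(Au^k)_\nu-\alpha\sigma\,(D\tilde\psi_\nu)^T\tilde p^{k+1}.\tag{6}$$
Hence $(u,p)$ is part of a fixed point of the substituted algorithm for (2) exactly when
$$SAu=f,\quad p\in X,\quad p^TDu=TV(u),\quad (AD^Tp)_\nu=0\ \text{ for all lost }\nu.\tag{7}$$
We call such a pair *stationary*. The true optimality conditions have $B$ in place of $A$ in the last equation.

**Lemma 2.1.** *For the substituted algorithm and either model, $\lambda^k$ and $r^k=SAu^k-f$ are bounded. From the standard start, $\|r^k\|\le C\alpha$ for all $k$, where $C$ depends only on $A,S,\sigma,\theta$.*

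*Proof.* We have $(1+\sigma)r^{k+1}=r^k+\sigma\lambda^k-\alpha\sigma SAD^T\tilde p^{k+1}$, and the last term is $O(\alpha)$ because $p^k\in X$. Together with (5), this is a forced linear recursion whose matrix
$$\frac1{1+\sigma}\begin{pmatrix}1&\sigma\\-1&1\end{pmatrix}$$
has spectral radius $(1+\sigma)^{-1/2}<1$. If $\lambda^k=0$ throughout, the recursion for $r^k$ contracts by the factor $(1+\sigma)^{-1}$. The standard start has $r^0=\lambda^0=0$. □

## 3 Nonconvergence Analysis

Let $g$ and $\tilde g$ be the one-dimensional synthesis and analysis wavelets of some level $j$, and let $s=2^j$. Place the origin on the image diagonal. Put $\psi_1(x,y)=g(x)g(y)$ and $\tilde\psi_1(x,y)=\tilde g(x)\tilde g(y)$, and let $\psi_2,\tilde\psi_2$ be their translates by $(s,s)$. All four supports are assumed to lie at least two pixels from the boundary. In this section, *only these two coefficients are lost*.

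We say that **condition (C)** holds if there is a pixel $a$ such that, with $b=a+(s,s)$, $d=D_a\psi_1$ and $\tilde d=D_a\tilde\psi_1$:

- **(C1)** $T_a\subset\{y>x\}$, and $\psi_1,\tilde\psi_1$ vanish on $T_b$;
- **(C2)** $d$ is linearly independent of each of $\tilde d$, $D_a\psi_2$ and $D_a\tilde\psi_2$;
- **(C3)** $d\cdot\tilde d>0$.

Note that $D_b\psi_2=d$ and $D_b\tilde\psi_2=\tilde d$.

Let $\mathcal P$ be the set of pixels at which $D_i\tilde\psi_1$ or $D_i\tilde\psi_2$ is nonzero. For $c\in\mathbb R^2$ write $\Psi c=c_1\psi_1+c_2\psi_2$. For an image $U$ define the planar vector field
$$G_U(c)_q=\sum_{i\in\mathcal P}D_i\tilde\psi_q\cdot\operatorname{sgn}D_i(U+\Psi c),\qquad q=1,2.\tag{8}$$
For an orthogonal wavelet, this would be the gradient of $TV(U+\Psi c)$.

**Lemma 3.1.** *Assume (C). There is a nonempty open set $\mathcal F$ of data such that, for each $f\in\mathcal F$ and $U=A^{-1}S^Tf$, there is a compact set $\mathcal A\subset\mathbb R^2$ with smooth boundary satisfying:*

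1. *the origin is interior to $\mathcal A$;*
2. *the vectors $D_i(U+\Psi c)$, $i\in\mathcal P$, and $G_U(c)$ are nonzero for $c\in\mathcal A$;*
3. *$-G_U$ points strictly into $\mathcal A$ along its boundary.*

*Proof.* **Step 1: a family of odd fields.** Suppose $U(y,x)=-U(x,y)$. Then both lost coefficients of $U$ vanish. Let $i'$ be the mirror image of $i$ in the diagonal. The term of $i'$ in (8), evaluated at $c$, is minus the term of $i$ evaluated at $-c$. Hence $G_U$ is odd.

Let $K$ be the Jacobian of $G_U$ at $0$. If $i\ne i'$ and $D_iU=\rho e$ with $\rho>0$ and $\|e\|=1$, then the pair $\{i,i'\}$ contributes
$$\frac2\rho\,(e^\perp\cdot D_i\tilde\psi_q)(e^\perp\cdot D_i\psi_{q'})\tag{9}$$
to $K_{qq'}$.

Give the pixels of $\{y>x\}$ distinct positive values, except that the pixels of $T_a$ share one value and those of $T_b$ share another. Extend antisymmetrically. Two stencils share at most one pixel, and a stencil meets the diagonal at most once. So the gradient is nonzero at every pixel of $\mathcal P$ other than $a,a',b,b'$.

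By changing two values in each of $T_a$ and $T_b$, and their mirror values, we can prescribe any small vectors $D_aU=w_a$ and $D_bU=w_b$. The terms of (8) outside these two pairs are smooth in $(c,w_a,w_b)$ near the origin. By (C1), the pair $\{b,b'\}$ affects only the second component of $G_U$, and its contribution depends on $c$ only through $c_2$.

**Step 2: rotation.** Take $w_a=t^2e$, where $e$ is $d/\|d\|$ rotated by the angle $\pm t$. Then $e^\perp\cdot d=\mp\|d\|\sin t$. By (C2), the products of $e^\perp$ with $\tilde d$, $D_a\psi_2$ and $D_a\tilde\psi_2$ have nonzero limits as $t\downarrow0$. Thus (9) gives, uniformly for small $w_b\neq0$,
$$K_{11}=O(t^{-1}),\qquad K_{12}=k_1t^{-2}+O(t^{-1}),\qquad K_{21}=\pm k_2t^{-1}+O(1),$$
with $k_1k_2\ne0$. Choose the sign so that $K_{12}K_{21}<0$, and fix $t$ so small that
$$K_{11}^2+K_{12}K_{21}\le-1\tag{10}$$
for all small $w_b$.

**Step 3: zero trace and cubic damping.** Take $w_b=\rho\,e(\varphi)$, where $e(\varphi)$ is $\tilde d/\|\tilde d\|$ rotated by $\varphi$. The pair $\{b,b'\}$ contributes $(0,H_\varphi(c_2/\rho))$ to $G_U$, where
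$$H_\varphi(z)=\tilde d\cdot\big[\operatorname{sgn}(e(\varphi)+zd)-\operatorname{sgn}(e(\varphi)-zd)\big].$$
Write $d=d_1e(0)+d_2e(0)^\perp$. Then $d_1>0$ by (C3), and $d_2\ne0$ by (C2). Direct expansion gives
$$H_\varphi'(0)=-2\|\tilde d\|\,d_2\,\varphi+O(\varphi^2),\qquad H_0(z)=2\|\tilde d\|\,d_1d_2^2\,z^3+O(z^5).$$

We have $\rho\operatorname{tr}K=H'_\varphi(0)+\rho\,\chi(w_b)$ with $\chi$ smooth near $0$. By the implicit function theorem, for small $\rho$ the trace has a simple zero at some $\varphi=O(\rho)$. Take this $\varphi$. Then $K$ stays bounded as $\rho\downarrow0$, and $\det K\ge1$ by (10). The orbits of $\dot c=-Kc$ are therefore ellipses whose axis ratios stay bounded.

The cubic Taylor term $G_3$ of $G_U$ satisfies
$$\operatorname{div}G_3=\big(6\|\tilde d\|d_1d_2^2+o(1)\big)\rho^{-3}c_2^2+O(\|c\|^2),$$
where the last term is uniform in $\rho$. Fix $\rho$ so small that the integral of $\operatorname{div}G_3$ over the region inside such an ellipse is positive.

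**Step 4: a trapping disc.** Use linear coordinates in which $\dot c=-Kc$ is a rotation with angular speed $\omega\neq0$, and pass to polar coordinates $(r,\vartheta)$. Since $G_U$ is odd, along $\dot c=-G_U(c)$ we have
$$\tfrac{d}{dt}r^2=-r^4h(\vartheta)+O(r^6),\qquad\dot\vartheta=\omega+O(r^2).$$
By Step 3 and the divergence theorem, $h$ has positive mean $\bar h$. Choose a periodic function $\ell$ with $\omega\ell'=h-\bar h$. Then $V=r^2+r^4\ell(\vartheta)$ satisfies $\dot V=-\bar hr^4+O(r^6)$.

A small level curve of $V$ therefore bounds a closed disc $\mathcal B$ around $0$ such that $-G_U$ points strictly inward on $\partial\mathcal B$. We take $\mathcal B$ so small that the gradients in (8) do not vanish on it and $0$ is the only zero of $G_U$ in it. This zero is nondegenerate. So under small changes of $U$ the gradients stay nonzero, the field stays inward on $\partial\mathcal B$, and the zero in $\mathcal B$ stays unique.

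**Step 5: a repelling zero away from the origin.** Change $\varphi$ slightly so that $\operatorname{tr}K<0$ and $\det K>0$. The origin is now a source of $-G_U$.

Next let $x_0$ be the largest coordinate occurring in the support of $\tilde\psi_2$, and add a small $\epsilon\neq0$ to $U(x_0+1,x_0)$. This pixel is outside the supports of $\tilde\psi_1$ and $\tilde\psi_2$, so the lost coefficients remain zero. The only stencil of $\mathcal P$ containing it is that of $i=(x_0,x_0)$. There $D_i\tilde\psi_2$ is a nonzero multiple of $(1,1)$, while $D_iU$ changes from some $(v,-v)\neq0$ to $(v+\epsilon,-v)$. Hence $G_U(0)\ne0$, and the source has moved to a point $c^*\ne0$.

All these properties are open among images whose lost coefficients vanish, that is, open in $f$. This defines $\mathcal F$. For $f\in\mathcal F$, a quadratic Lyapunov function at $c^*$ gives a small open ellipse $\mathcal E\ni c^*$ on whose boundary $-G_U$ points strictly outward. We take its closure inside the interior of $\mathcal B$ and away from $0$. Put $\mathcal A=\mathcal B\setminus\mathcal E$. □

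**Theorem 3.2.** *Assume (C). For each $f\in\mathcal F$ there is $\delta>0$ with the following property. Fix either model, any $\alpha,\tau,\sigma>0$ and any $\theta\in\mathbb R$. For all sufficiently large $R$, the substituted algorithm with data $Rf$ and the standard start generates a bounded sequence satisfying*
$$\sup_{l>k}\|u^l-u^k\|\ge\delta R\qquad\text{for every }k\ge1.$$

*Proof.* Divide $u^k$ and $\lambda^k$ by $R$. This gives the run with data $f$ and parameters $\alpha'=\alpha/R$, $\tau'=R^2\tau$, and we work with that run. Write
$$u^k=U+\Psi c^k+A^{-1}S^Tr^k.$$
Then $c^0=0$. By Lemma 2.1 and (6), both $r^k$ and $c^{k+1}-c^k$ are $O(1/R)$, uniformly in $k$. In particular $c^0,c^1\in\mathcal A$ for large $R$.

Suppose $c^k\in\mathcal A$ and $i\in\mathcal P$. Then $\|D_iu^k\|$ is bounded away from zero, while $\alpha'\tau'=R\alpha\tau$. So (3) gives
$$p_i^{k+1}=\operatorname{sgn}\Big(D_iu^k+\frac{p_i^k}{R\alpha\tau}\Big)=\operatorname{sgn}D_i(U+\Psi c^k)+O(1/R).$$
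If also $c^{k-1}\in\mathcal A$, the same estimate holds for $p_i^k$, and hence for $\tilde p_i^{k+1}$. Then (6) becomes
$$c^{k+1}=c^k-\frac{\alpha\sigma}{R}\big(G_U(c^k)+O(1/R)\big).\tag{11}$$
By Lemma 3.1(3) and compactness, for large $R$ every step of the form (11) from a point of $\mathcal A$ ends in $\mathcal A$. By induction, $c^k\in\mathcal A$ for all $k$.

Let $\gamma=\min_{\mathcal A}\|G_U\|>0$. Choose $\delta_0>0$ so that $\|G_U(c)-G_U(c')\|\le\gamma/4$ for $c,c'\in\mathcal A$ with $\|c-c'\|\le\delta_0$. Take $R$ so large that the error term in (11) is at most $\gamma/4$.

Suppose all $c^l$ with $l>k$ stayed within $\delta_0$ of $c^k$. Then every later step would advance by at least $\alpha\sigma\gamma/(2R)$ in the direction of $-G_U(c^k)$, which is impossible. The theorem follows with $\delta=\delta_0/\|A\|$. □

We now verify (C). The 7-9 highpass filters are even. In the JPEG2000 convention their values, to six decimals, are

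| $x$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $g(x)$ | 0.602949 | −0.266864 | −0.078223 | 0.016864 | 0.026749 |
| $\tilde g(x)$ | 1.115087 | −0.591272 | −0.057544 | 0.091272 | 0 |

The synthesis and analysis lowpass filters are $(-1)^x\tilde g(x)$ and $(-1)^xg(x)$, respectively.

**Corollary 3.3.** *For $n\ge32$, the conclusion of Theorem 3.2 holds for:*

1. *the 7-9 wavelet with any number of levels;*
2. *the 5/3 wavelet with at least two levels;*
3. *every biorthogonal filter bank whose highpass filters $g,\tilde g$ are supported on $\{0,1,2,3\}$, have zero sums, are not proportional, and are both sufficiently close to the orthogonal Daubechies filter*
$$g^\circ=(1-\sqrt3,\ \sqrt3-3,\ 3+\sqrt3,\ -1-\sqrt3)/(4\sqrt2).$$

*Filter banks as in 3 exist arbitrarily close to the orthogonal one.*

*Proof.* For 7-9 use level one. For 5/3 use level two, where the wavelets are even, with $16g=(12,4,-4,-3,-2,-1)$ and $16\tilde g=(14,2,-8,-2,1,0)$ at $x=0,\dots,5$. In both cases (C1) follows from the supports, and (C2) and (C3) can be read from the table below. Its last row is multiplied by 256.

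| | $a$ | $d$ | $\tilde d$ | $D_a\psi_2$ | $D_a\tilde\psi_2$ |
|---|---|---|---|---|---|
| 7-9 | (0, 3) | (−0.0147, 0.0060) | (−0.1557, −0.1018) | (0.0503, −0.0148) | (0.3156, −0.0307) |
| 5/3 | (0, 2) | (32, 12) | (96, 84) | (4, −16) | (24, 10) |

In case 3, write $g_x=g(x)$ and use level one with $a=(1,3)$. Then
$$d=g_3(g_2-g_1,-g_1),\qquad D_a\psi_2=(g_0g_1,0),$$
and likewise with tildes. Near $g^\circ$, condition (C) therefore holds unless $(\tilde g_1,\tilde g_2)=\gamma(g_1,g_2)$ for some $\gamma\neq0$.

In that event, the biorthogonality relations $\tilde g_0g_2+\tilde g_1g_3=0$ and $\tilde g_2g_0+\tilde g_3g_1=0$ give $\tilde g_0=-\gamma g_1g_3/g_2$ and $\tilde g_3=-\gamma g_0g_2/g_1$. The two zero sums then give
$$(g_0g_2+g_1g_3)(1/g_1+1/g_2)=0.$$
Since $g_1+g_2\ne0$ near $g^\circ$, the first factor vanishes. Hence $\tilde g=\gamma g$, which is excluded.

For existence, take a zero-sum $g$ near $g^\circ$ with $g_0g_2+g_1g_3\ne0$. Let $\tilde g$ be the multiple of
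$$\big((g_0-g_1)g_3,\ -(g_0-g_1)g_2,\ (g_3-g_2)g_1,\ -(g_3-g_2)g_0\big)$$
with $\tilde g\cdot g=1$. It has zero sum, satisfies both biorthogonality relations, and tends to $g^\circ$ as $g$ does. It is not proportional to $g$, because $g$ violates those relations. The lowpass filters are $(-1)^x\tilde g_{3-x}$ for synthesis and $(-1)^xg_{3-x}$ for analysis. □

**Remark 3.4.** The scaling in Theorem 3.2 preserves $\sigma$ and $\alpha^2\tau$, and hence the step size condition of [13]. So the theorem can also be read for fixed data: the oscillation occurs for all small $\alpha$, with $\sigma$ and $\alpha^2\tau$ held fixed, and its amplitude does not shrink with $\alpha$. In particular, no strengthening of the step size condition that is independent of the data restores convergence.

## 4 Error of the Limits

From now on the wavelet is 7-9, with both lowpass filters scaled to have sum 2. Let $g_j$ be the one-dimensional synthesis wavelet of level $j$, centred at $0$. In terms of generating functions, $g_1=g$ and $g_{j+1}(z)=h(z)g_j(z^2)$, where $h$ is the synthesis lowpass filter.

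Let $W_j$ be the piecewise linear function with knot values
$$W_j(2^{1-j}e)=2^{1-j}\sum_{x<e}g_j(x),\qquad e\in\mathbb Z+\tfrac12.$$
Define $\tilde W_j$ in the same way from the analysis filters. All these functions are odd and supported in $[-7,7]$.

The construction rests on one fact: the two limit functions agree in sign at the extrema of the first, but not everywhere.

**Lemma 4.1.** *The functions $W_j,\tilde W_j$ are uniformly Lipschitz and converge uniformly to functions $W,\tilde W$ with $|\tilde W|<0.7$. Moreover:*

1. *$\tilde W>0.09$ at every point where $W$ attains its maximum;*
2. *there is $\xi\in[3/4,13/8]$ with $W(\xi)>0$ and $\tilde W(\xi)=-0.01$.*

*Proof.* The knot values of $W_{j+1}$ arise from those of $W_j$ by subdivision with the mask $H(z)=\frac12(z^{1/2}+z^{-1/2})h(z)$. The same holds with tildes.

Let $y_k$ be consecutive knot values and $\Delta y_k=y_{k-1}-2y_k+y_{k+1}$. The new value one quarter of the way from knot $k$ to knot $k+1$ is
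$$\tfrac34y_k+\tfrac14y_{k+1}+\omega_{-1}\Delta y_{k-1}+\omega_0\Delta y_k+\omega_1\Delta y_{k+1},\tag{12}$$
and the mirrored rule holds at three quarters. The weights $(\omega_{-1},\omega_0,\omega_1)$ are $(0,-0.074408,-0.045636)$ for synthesis and $(0.026749,-0.041589,0.009885)$ for analysis.

The difference of two successive interpolants is piecewise linear. At the new knots it is bounded by $\sum|\omega_i|\cdot\max|\Delta y|$. At the old knots it is bounded by $(|\frac18+\omega_0|+|\omega_{-1}+\omega_1|)\max|\Delta y|$. For both schemes it is therefore at most $0.1201\max|\Delta y|$.

Second differences are subdivided with the mask $H(z)/(z^{1/2}+z^{-1/2})^2$. Up to order, each parity class of this mask is
$$(-0.045636,\ 0.278772,\ 0.016864)\quad\text{or}\quad(0.026749,\ -0.034610,\ 0.301474,\ -0.043613),$$
for synthesis and analysis respectively. So $\max|\Delta y|$ is multiplied at each step by at most $0.3413$ and $0.4065$, respectively. Both factors are below $1/2$. Hence the changes in values and in slopes are summable, which proves the uniform convergence and the Lipschitz bound.

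One application of (12) gives the following knot values. All later knot values are zero.

| $4t$ | 1 | 3 | 5 | 7 | 9 | 11 | 13 | 15 | 17 | 19 | 21 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $W_2(t)$ | .1758 | .2909 | .1270 | −.0033 | −.0397 | −.0469 | −.0360 | −.0196 | −.0051 | .0020 | .0012 |
| $\tilde W_2(t)$ | .3809 | .5316 | .0790 | −.1145 | −.0802 | −.0613 | −.0176 | .0078 | −.0009 | −.0024 | 0 |

The second differences of the two rows are at most $0.28$ and $0.612$ in modulus. Summing the geometric series gives
$$\|W-W_2\|_\infty<0.052,\qquad\|W-W_3\|_\infty<0.018,$$
$$\|\tilde W-\tilde W_2\|_\infty<0.124,\qquad\|\tilde W-\tilde W_3\|_\infty<0.051.$$
In particular $|\tilde W|<0.7$.

At a maximum point of $W$ we have $W_2>0.29-2(0.052)=0.186$. This forces the point into $[0.25,1.1]$. There $\tilde W_2>0.214$, which proves 1.

A second application of (12) gives $W_3(11/8)=0.0876$, $W_3(13/8)=0.0207$ and $\tilde W_3(13/8)=-0.0734$. Thus $W>0$ on $[11/8,13/8]$. Also $W>0$ on $[3/4,11/8]$, because $W_2>0.09$ there. Since $\tilde W(3/4)>0$ and $\tilde W(13/8)<-0.02$, the intermediate value theorem gives 2. □

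Call a pair $(u,p)$ *column-constant* if $u$ depends only on $x$, the horizontal component of $p$ depends only on $x$, and the vertical component of $p$ is zero.

**Theorem 4.2.** *There is $c>0$ such that the following holds for all sufficiently large $n=2^J$. Let $A$ be the 7-9 transform with $J$ levels. There are a mask losing fewer than $N/3$ coefficients and an image $\bar u$, equal to 1 on the left of a vertical line and to 0 on its right, such that for $f=SA\bar u$:*

*(a) Column-constant stationary pairs exist, and every one of them satisfies*
$$TV(u)\ge n^c\,TV(\bar u),\qquad \|u-\bar u\|/\sqrt N\ge n^c.\tag{13}$$

*(b) Run the substituted algorithm for (2) from the standard start, with any $\alpha,\tau,\sigma>0$ and $\theta\in\mathbb R$. Then either $u^k$ does not converge, or its limit satisfies (13).*

*Proof.* **Step 1: nested wavelets.** Put $\rho=W(\xi)/\max W>0$. By Lemma 4.1 and compactness, there is $0<\delta\le\rho/4$ such that $W\ge(1-2\delta)\max W$ implies $\tilde W>0.08$. In particular $\rho<1-2\delta$. Put $\eta=\delta/2$ and $\epsilon=\min\{\delta^2/10,10^{-3}\}$.

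Let $L$ be a large integer, independent of $n$. Put $m=\lfloor J/L\rfloor-1$, and for $1\le l\le m$ put $j_l=J-lL$ and $s_l=2^{j_l-1}$. The centres of the wavelets of level $j_l$ are spaced $2s_l$ apart. Choose such a centre $z_l$ for each $l$, with $z_1$ nearest to $n/2$ and $z_{l+1}$ nearest to $z_l+\xi s_l$.

Call the half-integers between $0$ and $n-1$ *links*. Let $I_l$ be the set of links within $7s_l$ of $z_l$. Let $e_0$ be a link nearest to $z_m+\xi s_m$, and put $I_{m+1}=\{e_0\}$. Define
$$F_l(e)=\frac{W_{j_l}((e-z_l)/s_l)}{\max W_{j_l}},\qquad\tilde F_l(e)=\tilde W_{j_l}((e-z_l)/s_l).$$
Both vanish outside $I_l$.

All $j_l$ are at least $L$, and $I_{l+1}$ lies within $8\cdot2^{-L}s_l$ of $z_l+\xi s_l$. By Lemma 4.1, we can therefore fix $L$ so that $(n/4,3n/4)\supset I_1\supset\dots\supset I_{m+1}$ and the following hold.

- **(P1)** On $I_{l+1}$ we have $\rho/2\le F_l\le1-2\delta$ and $|\tilde F_l+0.01|\le\epsilon$.
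- **(P2)** $\max F_l=1$, $\min F_l=-1$ and $|\tilde F_l|\le1$. Wherever $|F_l|\ge1-\delta$, the function $\tilde F_l$ has the sign of $F_l$, and $|\tilde F_l|\ge0.07$.
- **(P3)** For $t>l$, each of $F_l$ and $\tilde F_l$ varies by at most $\epsilon^{t-l}$ on $I_t$.

Let $\bar u$ drop from 1 to 0 at $x=e_0$. Consider the subbands that are highpass in $x$ and lowpass in $y$. In these subbands, receive only the $m$ vertical lines of coefficients with levels $j_l$ and horizontal centres $z_l$. Receive all coefficients outside these subbands. The number lost is less than $\sum_{j\ge1}4^{-j}N=N/3$.

**Step 2: reduction to one dimension.** An image depends only on $x$ exactly when its detail coefficients lie in the subbands just named and are constant along vertical lines. These coefficients are then multiples of the one-dimensional wavelet coefficients. The single scaling coefficient is a multiple of the mean.

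For a column-constant pair, let $\mu(e)=u(e+\frac12)-u(e-\frac12)$, and let $q(e)$ be the horizontal component of $p$ on the link $e$. Set $q(-\frac12)=q(n-\frac12)=0$. Then $(D^Tp)(x)=q(x-\frac12)-q(x+\frac12)$, which has zero mean.

The last condition in (7) now says that $D^Tp$ is a combination of the $m$ received one-dimensional *synthesis* wavelets. The first condition says that $u-\bar u$ has zero mean and is orthogonal to the $m$ received *analysis* wavelets. Put $\nu=\mu+\mathbf 1_{\{e_0\}}$, the sequence of differences of $u-\bar u$. After summation by parts, and apart from fixing the mean of $u$, stationarity is equivalent to
$$q=\sum_{l=1}^ma_lF_l\ \text{ for some }a_l\in\mathbb R,\qquad|q|\le1,\qquad q(e)=\operatorname{sgn}\mu(e)\ \text{ wherever }\mu(e)\ne0,\tag{14}$$
$$\sum_e\tilde F_l(e)\,\nu(e)=0,\qquad l=1,\dots,m.\tag{15}$$

**Step 3: the dual variable, from coarse to fine.** Put $q_l=\sum_{t\le l}a_tF_t$, $\beta_l=q_l(e_0)$ and $\gamma_l=1-|\beta_l|$, so that $\gamma_0=1$. On $I_l\setminus I_{l+1}$ we have $q=q_l$. We prove by induction on $l$ that
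$$|q_{l-1}-\beta_{l-1}|\le\eta\gamma_{l-1}\ \text{ on }I_l,\qquad|a_l|\le(1+\eta)\gamma_{l-1},\qquad\gamma_l\ge\delta\gamma_{l-1}.\tag{16}$$

The first bound is trivial for $l=1$. Suppose it holds for $l$. By (P1) and (P2), $F_l$ takes both values $\pm1$ on $I_l\setminus I_{l+1}$, where $|q_l|\le1$. Hence $|\beta_{l-1}|+|a_l|-\eta\gamma_{l-1}\le1$, which is the second bound. By (P1),
$$\gamma_l\ge\gamma_{l-1}\big(1-(1+\eta)(1-2\delta)\big)\ge\delta\gamma_{l-1},$$
which is the third. Finally, on $I_{l+1}$, (P3) gives
$$|q_l-\beta_l|\le\sum_{t\le l}2\gamma_{t-1}\epsilon^{l+1-t}\le2\gamma_l\sum_{r\ge1}(\epsilon/\delta)^r\le\eta\gamma_l.$$
This proves (16). In particular $|q(e_0)|<1$, so $\mu(e_0)=0$ and $\nu(e_0)=1$.

Now let $e\in I_l\setminus I_{l+1}$ be a *contact point*, meaning that $q(e)=\pm1$. By (16),
$$q(e)\,a_lF_l(e)\ge1-q(e)\beta_{l-1}-\eta\gamma_{l-1}\ge(1-\eta)\gamma_{l-1}.\tag{17}$$
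Hence $|F_l(e)|\ge(1-\eta)/(1+\eta)\ge1-\delta$. With (P2), we obtain at every such contact point
$$|a_l|\ge(1-\eta)\gamma_{l-1},\qquad|\tilde F_l(e)|\ge0.07,\qquad\operatorname{sgn}\tilde F_l(e)=q(e)\operatorname{sgn}a_l.\tag{18}$$

**Step 4: the primal variable, from fine to coarse.** Put
$$\Sigma_l=\sum_{e\in I_l}\nu(e),\qquad M_l=\sum_{e\in I_l\setminus I_{l+1}}|\mu(e)|,$$
so that $\Sigma_{m+1}=1$. We prove by downward induction that $\Sigma_{l+1}>0$ and
$$a_l>0,\qquad0.005\,\Sigma_{l+1}\le M_l\le\tfrac12\Sigma_{l+1}.\tag{19}$$

Assume this for all indices $t>l$. Then $\Sigma_t\ge\frac12\Sigma_{t+1}\ge M_t>0$ for these $t$. Thus $\Sigma_{l+1}>0$ and $M_t\le2^{t-l-1}\Sigma_{l+1}$. By (P3),
$$\Big|\sum_{I_{l+1}}\tilde F_l\,\nu-\tilde F_l(e_0)\Sigma_{l+1}\Big|\le\sum_{t>l}\epsilon^{t-l}M_t\le2\epsilon\,\Sigma_{l+1}.$$
So (P1) and (15) give
$$0.005\,\Sigma_{l+1}\le\sum_{I_l\setminus I_{l+1}}\tilde F_l\,\mu\le0.02\,\Sigma_{l+1}.\tag{20}$$
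By (14) and (18), the middle sum equals $\operatorname{sgn}(a_l)\sum|\tilde F_l||\mu|$, and its nonzero terms have $0.07\le|\tilde F_l|\le1$. This proves (19), and it shows that every $I_l\setminus I_{l+1}$ contains a contact point.

**Step 5: amplification.** By (19) and (P1), the numbers $\beta_l$ increase. By (18),
$$\beta_1\ge(1-\eta)\rho/2>\eta.$$
Suppose that, for some $l\ge2$, a contact point in $I_l\setminus I_{l+1}$ had $q(e)=-1$. The first inequality in (17) would give $a_l\ge1+\beta_{l-1}-\eta>1$. But (16) gives $a_l\le(1+\eta)(1-\beta_{l-1})<1$, a contradiction. Hence $\mu\ge0$ on $I_2$.

Therefore $\Sigma_l=\Sigma_{l+1}+M_l\ge1.005\,\Sigma_{l+1}$ for $l\ge2$, and
$$\Sigma_1\ge\tfrac12\,(1.005)^{m-1}.$$

Outside $I_1$ we have $q=0$, so $\mu=0$. Thus $u-\bar u$ is constant on the left quarter of the image and on the right quarter, and the two constants differ by $\Sigma_1$. Consequently
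$$\|u-\bar u\|^2\ge N\Sigma_1^2/8,\qquad TV(u)\ge n(\Sigma_1-1),\qquad TV(\bar u)=n.$$
Since $m\ge J/L-2$, the bounds (13) hold for large $n$ with $c=(\log_21.005)/(2L)$.

**Step 6: existence.** Choose $a_1,a_2,\dots$ in turn, each as large as possible subject to $|q_l|\le1$ on $I_l\setminus I_{l+1}$. The induction in Step 3 applies. It shows that $a_l>0$ and $|q|\le1$, and maximality gives a contact point $e_l\in I_l\setminus I_{l+1}$.

Let $\mu$ be supported on $e_1,\dots,e_m$, and solve the triangular system (15) from $l=m$ down to $l=1$. The estimates of Step 4 give (20) and (19) at each stage. Hence $\tilde F_l(e_l)\mu(e_l)>0$, and (18) gives $\operatorname{sgn}\mu(e_l)=q(e_l)$. So (14) holds, which completes (a).

**Step 7: limits of the algorithm.** By the description of the coefficients in Step 2, and the form of the mask, all iterates $(u^k,p^k)$ are column-constant. Suppose $u^k\to u$. Since $\lambda^k$ is bounded by Lemma 2.1, equation (5) forces $SAu=f$.

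If $\mu(e)\neq0$ for the limit $u$, then (3) makes the dual variable on $e$ equal to $\operatorname{sgn}\mu(e)$ after finitely many steps. Let $p$ be a cluster point of the averages of $p^1,\dots,p^k$. Averaging (6) gives the last condition in (7). Thus $(u,p)$ is a column-constant stationary pair, and (a) applies. □

**Remark 4.3.** The image $\bar u$ is feasible for (2), so (13) bounds the approximation ratio from below. The error is due to the substitution and not to the model. Indeed, under its step size condition, the exact algorithm (3)–(5) converges from the standard start to a minimizer that depends only on $x$. This minimizer has the same mean as $\bar u$ and TV at most $n$, so it differs from $\bar u$ by at most 2 at every pixel. Part (a) involves no step sizes, so it applies to any method whose limits are column-constant and satisfy (7).

**Remark 4.4.** The substitution has bounded bias when $A^TA$ is close to the identity in the TV seminorm. Suppose $TV(v-A^TAv)\le\kappa\,TV(v)$ for all $v$, with $\kappa<1$. Let $(u,p)$ be stationary, let $u^*$ solve (2), and put $v=u-u^*$. The vectors $Av$ and $AD^Tp$ have disjoint supports, so $p^TDA^TAv=0$. Hence
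$$TV(u)-TV(u^*)\le p^TD(v-A^TAv)\le\kappa\big(TV(u)+TV(u^*)\big),$$
and the approximation ratio is at most $(1+\kappa)/(1-\kappa)$. Theorem 4.2 shows that for the full-depth 7-9 transform and large $n$, any such $\kappa$ is at least $1-2n^{-c}$, however the subbands are normalized.

## 5 Conclusion

The convergence theorem of Ye and Zhou needs the true dual transform. When the forward transform is used in its place, no constant step sizes give convergence for all data with either JPEG2000 wavelet (with at least two levels for 5/3). For the full-depth 7-9 transform, the fixed points also admit no approximation ratio independent of the image size. The remedy is to apply $B$ with the dual filters, which costs essentially the same as applying $A$ [7].

These are worst-case results, and they are consistent with the experiments in [7, 13]. Our masks are designed rather than random. We have not estimated the amplitude $\delta$ in Theorem 3.2, and the exponent $c$ that we obtain is far too small to matter at ordinary image sizes. We leave open the optimal exponent, and whether every nonorthogonal wavelet admits a nonconvergent instance.
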